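\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\begin{document}

\title{The amplitude of the finite-size correction in extreme statistics and the shape it determines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The renormalization group (RG) theory of extreme statistics describes the leading finite-size correction by an eigenfunction, assuming that the limit is approached along an eigendirection. Its rigorous versions assume second-order regular variation. We replace these assumptions by a condition on one number for each batch size $N$: the largest deviation from the limit distribution above the centering point. We treat independent, identically distributed variables in a domain of attraction, with a continuous positive density in the upper tail, in the RG standardization and with $N$ continuous. If this amplitude is asymptotically nonincreasing, it determines the leading correction above the centering point up to one overall sign. Every continuous, positive, nonincreasing function tending to zero is the amplitude of exactly two tails, up to linear changes of variable. A regularly varying amplitude forces the correction to be the RG eigenfunction on both sides. For extreme value index $\gamma\le-1$ the amplitude is taken over a window and the expansions are local. For the Kolmogorov distance on the whole axis, with $\gamma>-1$, we decide whether the exponent forces the shape in a range of exponents that includes the marginal case. In that case it does so if and only if $\gamma\ne1$.
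\end{abstract}

\maketitle

\section{Introduction}
\label{S:intro}

The limit distributions of extreme value statistics (EVS) \cite{FT} are used wherever the largest of many observations matters, from hydrology and finance to disordered systems. They are often approached very slowly as the batch size $N$ grows, so a comparison with data requires the finite-size correction. The correction has an amplitude, which is a single number for each $N$, and a shape, which is a whole function. It is natural to ask how much the first says about the second.

For independent, identically distributed (i.i.d.) variables, Gy\"orgyi, Moloney, Ozog\'any, R\'acz and Droz \cite{G10}, extending Ref.~\cite{G08}, obtained the correction by linearizing a renormalization group (RG) transformation. Let $M(x)=\exp[-(1+\gamma x)^{-1/\gamma}]$ be the limit distribution and $P$ its density. Their main result for the distribution $M_N$ of the standardized maximum is
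\begin{equation}
M_N(x)=M(x)+\epsilon_NP(x)\psi(x)+o(\epsilon_N),\qquad
\psi(x)=\frac{1+(\gamma+\gamma')x-(1+\gamma x)^{\gamma'/\gamma+1}}{\gamma'(\gamma+\gamma')},
\label{main}
\end{equation}
where $\epsilon_N$ decays with exponent $\gamma'\le0$ and singular parameter values are understood as limits. The derivation assumes that the fixed point is approached along an eigendirection.

In the mathematical literature this assumption is second-order regular variation, the convergence of a rescaled difference of quantile functions. De Haan and Stadtm\"uller \cite{HS} classified the possible limits and showed that the amplitude is then regularly varying. De Haan and Resnick \cite{HR} proved uniform expansions under a von Mises version of the condition. Cheng and Jiang \cite{CJ} gave necessary and sufficient second-order conditions; see also Ref.~\cite{DHL}. Higher orders are treated in Refs.~\cite{WC,OS}, and exact RG trajectories in Ref.~\cite{BG}. These expansions all start from the convergence of a function or from the regular variation of a derivative. In the converse direction, Falk and Marohn \cite{FM} deduced a rate in the von Mises condition from a rate of convergence of the extremes. Rootz\'en \cite{Ro} showed that faster than exponential uniform convergence forces the parent to be an extreme value law. Neither converse gives the shape of the correction.

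Here we derive the shape from the amplitude. We keep the standardization of Ref.~\cite{G10}, let $N$ be continuous as in the RG, and assume that the parent is attracted to $M$ and has a continuous positive density in its upper tail. Let $D_N$ be the largest value of $|M_N(x)-M(x)|$ for $x\ge0$, or in a fixed window of quantiles starting at $x=0$. If $D_{pN}/D_N\to p^{\gamma'}$ for all $p>0$, we prove that \eqref{main} holds. More generally, if $D_N$ is only asymptotically nonincreasing, it still determines the leading correction on $x\ge0$ up to a sign. This covers parents with no finite-size exponent, to which second-order regular variation does not apply. For $\gamma\le-1$ a window must be used, and the expansions are locally uniform. Results of this kind are called Mercerian \cite{BGT}. The classical ones concern linear transforms, whereas $D_N$ is a supremum that records neither the place nor the sign of the deviation.

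The paper is organized as follows. In Sec.~\ref{S:flow} the RG flow is written as a translation, and in Sec.~\ref{S:lin} it is linearized with errors controlled by the amplitude. The correction is reconstructed from the amplitude in Sec.~\ref{S:rec}, where parents with a prescribed amplitude are also built (Theorem~\ref{T1}). Equation \eqref{main} follows in Sec.~\ref{S:fss} (Theorem~\ref{T2}). Section~\ref{S:kol} treats the distance on the whole axis for $\gamma>-1$ and a range of $\gamma'$, where exceptional classes appear (Theorem~\ref{T3}). Open questions are collected in Sec.~\ref{S:end}.

\section{Renormalization group flow and the amplitude of the correction}
\label{S:flow}

Fix $\gamma\in\mathbb R$ and put
\begin{equation}
\Lambda(t)=e^{-e^{-t}},\qquad w=\Lambda',\qquad h_\gamma(t)=\int_0^te^{\gamma r}dr,\qquad h=h_\gamma .
\end{equation}
Then $M(h(t))=\Lambda(t)$ and $P(h(t))=e^{-\gamma t}w(t)$. Note that $w(t)\le e^{-t}$ and that $w$ decreases for $t\ge0$.

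By a \emph{parent} we mean a continuous distribution function $\mu$ with a continuous positive density on an interval $(z_0,z^*)$, where $z^*\le\infty$ is its upper endpoint. For large real $N=e^s$ let
\begin{equation}
b(s)=\mu^{-1}(e^{-1/N}),\qquad a(s)=b'(s),\qquad M_N(x)=\mu^N(a(s)x+b(s)).
\end{equation}
This is the standardization $M_N(0)=M_N'(0)=1/e$ of Ref.~\cite{G10}. All limits are taken as $s\to\infty$ through the reals.

As in Ref.~\cite{HR} we work with quantiles. With $v(s)=\ln a(s)-\gamma s$, the solution of $M_N(x)=\Lambda(t)$ is
\begin{equation}
q_s(t)=\frac{b(s+t)-b(s)}{a(s)}=\int_0^te^{\gamma r+v(s+r)-v(s)}dr .
\label{q}
\end{equation}
The RG therefore acts on $v$ by translation. Every continuous $v$ on a half-line defines the upper tail of a parent.

The parent is \emph{attracted} if $M_N\to M$, that is, $q_s\to h$ locally uniformly. This is equivalent to
\begin{equation}
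v(s+r)-v(s)\to0\quad\text{locally uniformly in }r.
\label{slow}
\end{equation}
Sufficiency is clear from \eqref{q}, and necessity follows from $a(s+r)/a(s)=[q_s(r+1)-q_s(r)]/q_{s+r}(1)$. All parents below are attracted.

We write
\begin{equation}
\Delta_N=M_N-M,\qquad E_s(t)=-\Delta_N(q_s(t))=M(q_s(t))-\Lambda(t).
\end{equation}
Fix $0<T\le\infty$, with $T<\infty$ if $\gamma\le-1$, and put $t_0=\min(1,T)$. The \emph{amplitude} of the correction is
\begin{equation}
D_N=D(s)=\sup_{0\le t\le T}|E_s(t)| .
\label{D}
\end{equation}
For $T=\infty$ it equals $\sup_{x\ge0}|\Delta_N(x)|$.

A function $D(s)$ that is eventually positive and tends to zero will be called a \emph{gauge} if it is asymptotically nonincreasing:
\begin{equation}
\limsup_{s\to\infty}\ \sup_{0\le r\le1}\frac{D(s+r)}{D(s)}\le1 .
\label{gauge}
\end{equation}
By iteration the same holds on every bounded range of $r\ge0$. Moreover, for each $\delta>0$ and all large $s$,
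\begin{equation}
D(s+r)\le2e^{\delta r}D(s),\qquad r\ge0 .
\label{potter}
\end{equation}

We say that $D$ \emph{has exponent} $\gamma'\in(-\infty,0]$ if $D(s+r)/D(s)\to e^{\gamma'r}$ for all $r$. For measurable $D$, such as \eqref{D}, this convergence is automatically locally uniform \cite{BGT}. If also $D\to0$, then $D$ is a gauge, and
\begin{equation}
D(s-r)\le2e^{(1+|\gamma'|)r}D(s)\qquad\text{for $r\ge0$ and $s-r$ large.}
\label{potter2}
\end{equation}

Finally, a continuous function $u$ is \emph{controlled} by the gauge $D$, with constant $B$, if
\begin{equation}
|u(s+r)-u(s)|\le BD(s)\qquad\text{for $0\le r\le1$ and all large $s$.}
\label{control}
\end{equation}

\section{Linearization near the fixed point}
\label{S:lin}

The linearized theory is expressed through the operators
\begin{align}
A_tu(s)&=\frac1{h(t)}\int_0^te^{\gamma r}u(s+r)\,dr,\\
L_tu(s)&=w(t)\int_0^te^{\gamma(r-t)}[u(s+r)-u(s)]\,dr=g(t)\,[A_tu(s)-u(s)],
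\label{L}
\end{align}
where $g(t)=h(t)P(h(t))$. For $t\ne0$, $A_tu(s)$ is an average of $u$ between $s$ and $s+t$.

\subsection{Functions close to their forward averages}
\label{S:avg}

Our basic estimate uses the familiar Doeblin--Harnack contraction of oscillations. It is a quantitative relative of the Choquet--Deny theorem \cite{CD}.

Fix $0<\tau_0\le\tau_1$ and $c>0$. Let $\zeta$ be continuous, with $|\zeta(s)|\le e^{o(s)}$. Suppose that for every $s\ge s_0$ there is a probability density $\pi_s$ on $[s,s+\tau_1]$, not smaller than $c$ on $[s,s+\tau_0]$, such that
\begin{equation}
\Big|\zeta(s)-\int\pi_s\zeta\Big|\le\rho(s).
\end{equation}
No regularity of $\pi_s$ in $s$ is required. We claim that the oscillation $\omega(s)$ of $\zeta$ on $[s,s+\tau_1]$ satisfies
\begin{equation}
\omega(s)\le C\sup_{r\ge0}e^{-\kappa r}\rho(s+r),\qquad s\ge s_0,
\label{osc}
\end{equation}
where $C$ and $\kappa>0$ depend only on $\tau_0,\tau_1,c$.

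Fix $s$ and put $S=s+\tau_1$ and $\bar\rho=\sup_{[s,S]}\rho$, which we may assume finite. Let $\zeta_+$ and $\zeta_-$ be the maximum and minimum of $\zeta$ on $[S,S+\tau_1]$. On $[s,S+\tau_1]$ define
\begin{equation}
F_\pm(r)=\pm[\zeta_\pm-\zeta(r)]+\frac{2\bar\rho}{c\tau_0^2}(S+\tau_1-r).
\end{equation}
The mean of $\pi_r$ exceeds $r$ by at least $c\tau_0^2/2$, so $F_\pm(r)\ge\int\pi_rF_\pm$ for $r\in[s,S]$. Both functions are nonnegative on $[S,S+\tau_1]$. They are then nonnegative everywhere, since this inequality would fail at the rightmost point where a negative minimum is attained.

As $F_++F_-\ge\omega(S)$, one of the two, say $F$, has mean at least $\omega(S)/2$ on $I_0=[S,S+\tau_0/2]$. Let $I_j=I_0-j\tau_0/2$. If $j\ge1$ and $r\in I_j\cap[s,S]$, then $I_{j-1}\subset[r,r+\tau_0]$, so $F(r)\ge c\int_{I_{j-1}}F$. By induction, $F\ge(1-\theta)\omega(S)$ on $[s,S]$, where $1-\theta=\frac12(c\tau_0/2)^n$ and $n=\lceil2\tau_1/\tau_0\rceil$. Together with the nonnegativity of the other function this gives
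\begin{equation}
\omega(s)\le\theta\,\omega(s+\tau_1)+\frac{8\tau_1}{c\tau_0^2}\,\bar\rho .
\end{equation}
Choose $\kappa$ with $\theta e^{\kappa\tau_1}<1$ and iterate. The term $\theta^j\omega(s+j\tau_1)$ tends to zero by the growth assumption, and \eqref{osc} follows.

\subsection{Increments bounded by the amplitude}
\label{S:apriori}

Suppose that $|E_s(t_0)|\le D(s)$ for a gauge $D$. Since $q_s(t_0)\to h(t_0)$ and $P(h(t_0))>0$, we have $|q_s(t_0)-h(t_0)|\le CD(s)$ for large $s$. In terms of $\alpha=e^v$, Eq.~\eqref{q} reads
\begin{equation}
q_s(t)=h(t)\,A_t\alpha(s)/\alpha(s),
\label{qa}
\end{equation}
so $|A_{t_0}\alpha-\alpha|\le C\alpha D$.

By \eqref{slow}, $\alpha=e^{o(s)}$ and $\alpha$ obeys a bound of the form \eqref{potter}. Thus \eqref{osc}, with $\tau_0=\tau_1=t_0$, bounds the oscillation of $\alpha$ on $[s,s+t_0]$ by $C\alpha(s)D(s)$. Taking logarithms and adding finitely many increments, we find that \emph{$v$ is controlled by $D$, with a constant $B$ depending only on $\gamma$ and $t_0$}.

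\subsection{The linearized correction and its tails}
\label{S:tails}

Let $v$ be controlled by any gauge $D$, with constant $B$. Expanding \eqref{q} gives, uniformly for bounded $t\ge0$,
\begin{equation}
E_s(t)=L_tv(s)+o(D(s)),\qquad \Delta_N(h(t))=-L_tv(s)+o(D(s)).
\label{lin}
\end{equation}
For the second relation we used that $h(t)=q_s(t')$ with $t'=t+O(D)$, and that $t\mapsto L_tv(s)$ is locally Lipschitz with constant $O(D)$. If $D$ has an exponent, \eqref{lin} holds for bounded negative $t$ as well.

For the tails assume $\gamma>-1$, and put $\nu=\frac12\min(1,1+\gamma)$. By \eqref{potter} and \eqref{control},
\begin{equation}
|v(s+r)-v(s)|\le2B(1+r)e^{\nu r/2}D(s),\qquad r\ge0 .
\end{equation}
For $0\le r\le t$ the right side is at most $Ce^{(1-\nu)t}D(s)$, and so is its integral against $e^{\gamma(r-t)}$ over $[0,t]$. Up to $t_s=(1+\nu)\ln(1/D(s))$ this bound is $O(D^{\nu^2})$, hence small. In that range $y=e^{-\gamma t}[q_s(t)-h(t)]$ therefore satisfies $|y|\le Ce^{(1-\nu)t}D(s)$.

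Because $h(t+\xi)=h(t)+e^{\gamma t}h(\xi)$, we have
\begin{equation}
E_s(t)=\Lambda(t+\xi)-\Lambda(t),\qquad \xi=h^{-1}(y)=y+O(y^2).
\label{xi}
\end{equation}
So $|E_s(t)|\le Ce^{-\nu t}D(s)$ for $t\le t_s$. For $t>t_s$, both $1-\Lambda(t)$ and $1-M(q_s(t))$ are bounded by their values at $t_s$, which are $O(D^{1+\nu})$. Altogether, uniformly in $t\ge0$,
\begin{equation}
|E_s(t)|+|L_tv(s)|\le[Ce^{-\nu t}+o(1)]\,D(s),\qquad C=C(\gamma,B).
\label{right}
\end{equation}

If $D$ has exponent $\gamma'$, the left tail is treated similarly. Let $t_s'=\ln[2\ln(1/D(s))]=O(\ln s)$. For $-t_s'\le t\le0$, Eq.~\eqref{potter2} bounds first $|v(s+t)-v(s)|$ and then $|y|$ by $Ce^{(|\gamma|+|\gamma'|+3)|t|}D(s)$. Even after multiplication by $e^{|t|}$, this is at most $D$ times a power of $\ln(1/D)$, so it tends to zero. Hence $w\le2w(t)$ between $t$ and $t+\xi$, and \eqref{xi} gives
\begin{equation}
|E_s(t)|\le Ce^{-|t|}D(s),\qquad -t_s'\le t\le0 .
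\label{left}
\end{equation}
Here $C$ depends only on $\gamma$, $B$ and an upper bound on $|\gamma'|$. For $x\le q_s(-t_s')$, both $M_N(x)$ and $M(x)$ are $O(D^2)$.

We shall use two consequences. First, for $\gamma>-1$, a locally uniform expansion of $\Delta_N/D$ is uniform on $x\ge0$, and on the whole axis if $D$ has an exponent. Second, since $|L_tv(s)|\le CtD(s)$ for $0\le t\le1$, there is a compact interval $J=[\tau_0,\tau_1]\subset(0,T]$, containing $t_0$ and depending only on $\gamma,T,B$, such that for large $s$
\begin{equation}
|E_s(t)|,\ |L_tv(s)|\le D(s)/2,\qquad t\in[0,T]\setminus J .
\label{J}
\end{equation}
For finite $T$ we take $\tau_1=T$, so that \eqref{J} holds for every $\gamma$. The interval $J$ may always be enlarged.

\section{Reconstruction of the correction from its amplitude}
\label{S:rec}

\subsection{The sign of the correction}
\label{S:sign}

Assume that the amplitude \eqref{D} is a gauge. By Sec.~\ref{S:lin}, $v$ is controlled by $D$, and
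\begin{equation}
\sup_{0\le t\le T}|L_tv(s)|=\max_{t\in J}|L_tv(s)|=(1+o(1))D(s).
\label{abs}
\end{equation}
We first remove the absolute value. Let $k=\min_JP(h(t))/\max_JP(h(t))$, and fix $\beta<1$ with $\beta(1+k)>1$. We claim that for large $s$ the function $t\mapsto L_tv(s)$ cannot reach both $\beta D(s)$ and $-\beta D(s)$ on $J$.

Suppose it does. The argument is symmetric under $v\to-v$, so take $t_1<t_2$ in $J$ with $L_{t_1}v(s)\ge\beta D(s)$ and $L_{t_2}v(s)\le-\beta D(s)$. The function
\begin{equation}
\Psi(t)=\int_0^te^{\gamma r}[v(s+r)-v(s)]\,dr=\frac{L_tv(s)}{P(h(t))}
\end{equation}
attains its maximum over $[0,t_2]$ at an interior point $r$. There $v(s+r)=v(s)$, and consequently
\begin{equation}
L_{t_2-r}v(s+r)=w(t_2-r)\,e^{-\gamma t_2}\,[\Psi(t_2)-\Psi(r)].
\end{equation}
Since $w(t_2-r)\ge w(t_2)$ and $\Psi(r)\ge\Psi(t_1)>0>\Psi(t_2)$, the modulus of this expression is at least $\beta(1+k)D(s)$. By \eqref{abs} and \eqref{gauge} it is at most $(1+o(1))D(s)$. This contradiction proves the claim.

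It follows that the continuous function $\max_JL_tv(s)+\min_JL_tv(s)$ has no zero for large $s$. Its sign $\sigma=\pm1$ will be called the \emph{sign of the parent}. By the claim, $\max_J[-\sigma L_tv(s)]<\beta D(s)$. Together with \eqref{lin} and \eqref{J}, this gives for large $s$
\begin{equation}
\max_{t\in J}\sigma L_tv(s)=(1+o(1))D(s),\qquad \max_{t\in J}\sigma E_s(t)=D(s).
\label{signed}
\end{equation}

\subsection{Comparison of two trajectories}
\label{S:comp}

By \eqref{signed}, $u=\sigma v$ is a controlled solution of
\begin{equation}
\sup_{0\le t\le T}L_tu(s)=(1+o(1))D(s).
\label{bellman}
\end{equation}
This equation involves only $\gamma$, $T$ and $D$. It is of Bellman type, and we compare its solutions as is usual for such equations, by testing each at the maximizer of the other.

Let $u$ be any controlled solution, choose $J$ large enough for both $u$ and $v$, and put $\zeta=\sigma v-u$. At the maximizer for $\sigma v$ we have $L_t\zeta(s)\ge-o(D)$, and at the maximizer for $u$ we have $L_t\zeta(s)\le o(D)$. By continuity in $t$ there is $t(s)\in J$ with $L_{t(s)}\zeta(s)=o(D)$. As $g$ is bounded below on $J$,
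\begin{equation}
A_{t(s)}\zeta(s)-\zeta(s)=o(D(s)).
\end{equation}
Since $\zeta$ grows at most linearly, \eqref{osc} and \eqref{potter} apply and give
\begin{equation}
v(s+r)-v(s)=\sigma[u(s+r)-u(s)]+o(D(s))
\label{compare}
\end{equation}
uniformly for bounded $r\ge0$. By \eqref{lin}, $\Delta_N(h(t))=-\sigma L_tu(s)+o(D(s))$.

The same argument has an exact version. Let a second parent, marked by a tilde, have the same sign and the same amplitude for all large $s$. By the second relation in \eqref{signed}, $E_s-\tilde E_s$ vanishes at some $t=t(s)\in J$, and so $q_s(t)=\tilde q_s(t)$. For $\zeta=a/\tilde a$ this says that
\begin{equation}
\zeta(s)=\int_s^{s+t}\zeta\,\tilde a\,\Big/\int_s^{s+t}\tilde a .
\end{equation}
By \eqref{slow}, the weights satisfy the conditions of Sec.~\ref{S:avg}, and $\zeta=e^{o(s)}$. Then \eqref{osc} with $\rho=0$ shows that $\zeta$ is eventually constant. Hence $b$ is eventually a linear function of $\tilde b$.

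\subsection{Parents with a prescribed amplitude}
\label{S:exist}

Now let $D$ be any continuous, positive, nonincreasing function tending to zero, and let $\sigma=\pm1$. Take a compact interval $J\subset(0,T]$ containing $t_0$, to be specified below, and put
\begin{equation}
Q(t,s)=M^{-1}\big(\Lambda(t)+\sigma D(s)\big).
\end{equation}
Choose $s_0$ so large that $Q$ is defined and $\frac12\le Q/h\le2$ for $t\in J$ and $s\ge s_0$. By \eqref{qa}, the condition $\max_J\sigma E_s=D(s)$ is equivalent to
\begin{equation}
\alpha(s)=\sigma\max_{t\in J}\Big[\sigma\frac{h(t)}{Q(t,s)}A_t\alpha(s)\Big].
\label{fix}
\end{equation}

First replace $D$ by $\max(D-D(n),0)$, with $n>s_0$. Consider the continuous functions $\alpha\ge0$ on $[s_0,\infty)$ that equal $1$ on $[n,\infty)$ and for which $\sigma\alpha$ is nondecreasing. The right side of \eqref{fix} maps this set into itself, because $h/Q>0$ and $\sigma h/Q$ is nondecreasing in $s$. In the complete metric $\sup_se^{\lambda s}|\alpha-\tilde\alpha|$ the map has Lipschitz constant $O(1/\lambda)$. Taking $\lambda$ large, we obtain a fixed point $\alpha_n$. It is positive, since \eqref{fix} would fail at its largest zero.

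Taking $t=t_0$ in \eqref{fix} gives
\begin{equation}
0\le\sigma\big[A_{t_0}\alpha_n(s)/\alpha_n(s)-1\big]\le|Q(t_0,s)/h(t_0)-1|\le CD(s).
\end{equation}
The average gives a fixed positive weight to $[s+t_0/2,s+t_0]$. By monotonicity, therefore, $|\alpha_n(s+r)/\alpha_n(s)-1|\le C'D(s)$ for $0\le r\le t_0/2$. If $s_0$ is large enough, $\ln\alpha_n$ thus satisfies \eqref{control} for all $s\ge s_0$, with $B$ depending only on $\gamma$ and $t_0$. In particular, $B$ depends neither on $n$ nor on $J$. We choose $J$ to be the interval in \eqref{J} for this $B$.

The functions $\alpha_n/\alpha_n(s_0)$ are locally bounded above and away from zero, uniformly in $n$. Their averages $A_t$ are locally uniformly Lipschitz, so by \eqref{fix} the functions themselves are locally equicontinuous. A subsequence converges to a positive solution $\alpha$ of \eqref{fix} for the original $D$.

The function $v=\ln\alpha$ is controlled with constant $B$, so it defines an attracted parent. For this parent $\max_J\sigma E_s=D(s)$, and $\sigma E_s(t)\ge0$ for $t\ge0$ by monotonicity. By \eqref{J}, its amplitude equals $D(s)$ for large $s$, and its sign is $\sigma$.

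We have proved the following.

\begin{theorem}\label{T1}
Let $\gamma\in\mathbb R$ and $0<T\le\infty$, with $T<\infty$ if $\gamma\le-1$. Consider attracted parents whose amplitude \eqref{D} is eventually positive and satisfies \eqref{gauge}.

(a) Each such parent has a sign $\sigma$, Eq.~\eqref{bellman} has controlled solutions, and for any one of them
\begin{equation}
M_N(h(t))=M(h(t))-\sigma L_tu(\ln N)+o(D_N),\qquad t\ge0.
\end{equation}
In particular, if $D_N/\tilde D_N$ has a finite positive limit for two such parents, then
\begin{equation}
\sigma\,\frac{M_N(x)-M(x)}{D_N}-\tilde\sigma\,\frac{\tilde M_N(x)-M(x)}{\tilde D_N}\to0,\qquad x\ge0.
\label{two}
\end{equation}
Both relations are uniform if $\gamma>-1$. If $\gamma\le-1$ they hold locally uniformly below the upper endpoint of $M$.

(b) Two such parents with the same sign and the same amplitude for all large $N$ have the same upper tail, up to a linear change of variable.

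(c) Every continuous, positive, nonincreasing function tending to zero is, for large $N$, the amplitude of exactly two upper tails up to linear changes of variable, one of each sign.
\end{theorem}

Arbitrarily fast decay is allowed in (c). This does not conflict with Ref.~\cite{Ro}, because $D_N$ does not see the left tail.

\section{Finite-size scaling}
\label{S:fss}

\subsection{Power-law and marginal amplitudes}
\label{S:rv}

Suppose that the amplitude has exponent $\gamma'$. The function $\psi$ in \eqref{main} satisfies $\psi(0)=0$ and $\psi'(h(t))=-h_{\gamma'}(t)$. Hence
\begin{equation}
\Phi(t):=-P(h(t))\,\psi(h(t))=w(t)\int_0^te^{\gamma(r-t)}h_{\gamma'}(r)\,dr,
\label{Phi}
\end{equation}
which is positive for $t\ne0$. Put $m=\max_{0\le t\le T}\Phi(t)$ and $u(s)=m^{-1}\int_{s_0}^sD$.

This $u$ is controlled, and $[u(s+r)-u(s)]/D(s)\to h_{\gamma'}(r)/m$ locally uniformly. Thus $L_tu(s)/D(s)\to\Phi(t)/m$, and by \eqref{J} $u$ solves \eqref{bellman}. With $\epsilon_N=\sigma D_N/m$, Eq.~\eqref{compare} becomes
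\begin{equation}
v(s+r)-v(s)=\epsilon_Nh_{\gamma'}(r)+o(\epsilon_N).
\label{vexp}
\end{equation}
Applying it at the point $s+r$ extends it to bounded negative $r$. Equation \eqref{main} now follows from \eqref{lin}, and its uniformity from \eqref{right} and \eqref{left}.

The density $P_N=M_N'$ is obtained as well. By \eqref{q} and \eqref{vexp},
\begin{align}
q_s(t)&=h(t)-\epsilon_N\psi(h(t))+o(\epsilon_N),\\
P_N(q_s(t))&=P(h(t))\,e^{v(s)-v(s+t)}=P(h(t))\,[1+\epsilon_N\psi'(h(t))]+o(\epsilon_N).
\end{align}
Subtracting $P(q_s(t))$ leaves $\epsilon_N(P\psi)'+o(\epsilon_N)$. The basic assumption of Ref.~\cite{G10} is thus a consequence of the scaling of the amplitude.

\begin{theorem}\label{T2}
Let $\gamma$ and $T$ be as in Theorem~\ref{T1}. Suppose that the amplitude of an attracted parent is eventually positive and that, for some $\gamma'\in(-\infty,0]$, $D_{pN}/D_N\to p^{\gamma'}$ for all $p>0$. Then, with a fixed sign $\sigma$ and $\epsilon_N=\sigma D_N/m$,
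\begin{equation}
M_N=M+\epsilon_NP\psi+o(\epsilon_N),\qquad P_N=P+\epsilon_N(P\psi)'+o(\epsilon_N),
\label{both}
\end{equation}
locally uniformly in $1+\gamma x>0$. If $\gamma>-1$, the first relation is uniform on the whole axis, with $P\psi=0$ outside the support.
\end{theorem}

The window may be arbitrarily short, and the density of the parent need not be differentiable.

\subsection{Amplitudes without a finite exponent}

Theorem~\ref{T1} also applies where \eqref{main} does not. Suppose that the amplitude is a gauge and that $D_{pN}/D_N$ has a positive limit for just one $p>1$. An example is $D_N=N^{-1}\exp(\frac12\sin\ln N)$ with $p=e^{2\pi}$, which occurs by part (c). Applying \eqref{two} to $\mu$ and $\mu^p$, which have the same sign, we obtain
\begin{equation}
\Delta_{pN}(x)/D_{pN}-\Delta_N(x)/D_N\to0,\qquad x\ge0 .
\end{equation}
The shape therefore inherits the discrete scale invariance of the amplitude.

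Next suppose that the amplitude is a gauge with $D_{pN}/D_N\to0$ for all $p>1$. This is the case $\gamma'=-\infty$, left aside in Ref.~\cite{G10}. For each $r>0$, control gives $v(s+r)-v(s+1)=O(D(s+\min(r,1)))=o(D(s))$. By dominated convergence, $L_tv(s)=g(t)[v(s+1)-v(s)]+o(D(s))$, and \eqref{signed} fixes the coefficient:
\begin{equation}
M_N(x)=M(x)-\sigma D_N\frac{xP(x)}{\max_{[0,T]}g}+o(D_N),\qquad x\ge0 .
\end{equation}
In both examples the convergence is in the sense of Theorem~\ref{T1}(a).

\section{Amplitude measured on the whole axis}
\label{S:kol}

In this section $\gamma>-1$, and we ask whether the Kolmogorov distance
\begin{equation}
K_N=K(s)=\sup_{x\in\mathbb R}|\Delta_N(x)|
\end{equation}
can replace $D_N$ in Theorem~\ref{T2}. The largest deviation may now lie at $t<0$, where $A_t$ looks backwards, so the comparison of Sec.~\ref{S:comp} is not available. We use a maximum principle instead.

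\subsection{The two peaks of an eigenfunction}
\label{S:peaks}

Write $\Phi=w\varphi$. From \eqref{Phi}, for $\ell>0$,
\begin{equation}
\varphi(\pm\ell)=\int_0^\ell dr\int_0^rdy\;e^{\pm[\gamma'y-\gamma(\ell-r)]}.
\label{varphi}
\end{equation}
This is a convolution of three exponentials on a half-line. It is log-concave in $\ell$, because convolution preserves log-concavity \cite{Pr}. As $w$ is strictly log-concave and $\Phi$ vanishes at $0$ and $\pm\infty$, $\Phi$ has exactly one local maximum on each side of the origin. Denote their positions by $t_-<0<t_+$ and their heights by $m_-$ and $m_+$.

By \eqref{varphi}, $m_+/m_-$ strictly decreases with $\gamma$ and strictly increases with $\gamma'$. For $(\gamma,\gamma')=(1,0)$ and $(0,-1)$ we find $\varphi(t)=t-1+e^{-t}$. Then $\Phi=\varphi e^{-1-\varphi}$, so $m_+=m_-=e^{-2}$. Thus for $\gamma'=0$ the peaks are equal only at $\gamma=1$, and for $\gamma=0$ only at $\gamma'=-1$.

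\subsection{Limiting trajectories}

Assume that $K$ has exponent $\gamma'\in[-1-|\gamma|,0]$. By Sec.~\ref{S:apriori} with $t_0=1$, $v$ is controlled by $K$ with a constant depending only on $\gamma$. By Sec.~\ref{S:tails} there is then a set $J=\{t:\tau_0\le|t|\le\tau_1\}$, with $\tau_0>0$ and $\tau_1$ depending only on $\gamma$, such that
\begin{equation}
\max_{t\in J}|L_tv(s)|=(1+o(1))K(s).
\label{Kabs}
\end{equation}
Also $|L_tv(s)|\le(1+o(1))K(s)$ for every fixed $t$. Define
\begin{equation}
\Gamma(\gamma)=\min\{1+|\gamma|,\ 1/|h(-\tau_1)|\}>\max(\gamma,0),
\end{equation}
and assume from now on that $-\Gamma<\gamma'\le0$.

The functions $u_s(r)=[v(s+r)-v(s)]/K(s)$ are locally bounded, uniformly for large $s$. Hence their averages $A_tu_s$, $t\in J$, are locally uniformly Lipschitz, and so are
\begin{equation}
U_s^+(r)=\min_{t\in J}\Big[A_tu_s(r)+\frac{e^{\gamma'r}}{|g(t)|}\Big],\qquad
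U_s^-(r)=\max_{t\in J}\Big[A_tu_s(r)-\frac{e^{\gamma'r}}{|g(t)|}\Big].
\end{equation}
By \eqref{Kabs}, $u_s(r)$ lies within $o(1)$ of $U_s^+(r)$ or of $U_s^-(r)$, locally uniformly in $r$. The image of $[r,r']$ under $u_s$ is therefore covered by two intervals of length $C|r-r'|+o(1)$. Since $u_s$ is continuous, this image is itself an interval, so
\begin{equation}
|u_s(r)-u_s(r')|\le2C|r-r'|+o(1)
\end{equation}
on compact sets. Thus every sequence $s_n\to\infty$ has a subsequence along which $u_s$ converges locally uniformly.

Let $\Omega$ be the set of these limits. It is compact, its elements are locally uniformly Lipschitz, and it is invariant under $u\mapsto e^{-\gamma'r}[u(r+\cdot)-u(r)]$. Every $u\in\Omega$ satisfies
\begin{equation}
|L_tu(r)|\le e^{\gamma'r}\qquad\text{for all real $r$ and $t$}.
\label{limit}
\end{equation}
For each $r$, equality holds at some $t\in J$, which we call a \emph{contact} of $r$. Put $\eta(r)=e^{-\gamma'r}u'(r)$. By the invariance of $\Omega$, the number $\eta^*=\sup_{u\in\Omega}\|\eta\|_\infty$ is finite. It is positive because contacts exist.

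\subsection{A maximum principle}

Let $u\in\Omega$ be differentiable at $r$, and let $t$ be a contact of $r$. By \eqref{limit}, the function $y\mapsto e^{-\gamma'y}[A_tu(y)-u(y)]$ has an extremum at $y=r$. Therefore
\begin{equation}
u'(r)=A_tu'(r)-\gamma'[A_tu(r)-u(r)].
\end{equation}
Inserting the identity
\begin{equation}
A_tu(r)-u(r)=\frac1{h(t)}\int_0^te^{\gamma y}h(t-y)\,u'(r+y)\,dy
\label{parts}
\end{equation}
we arrive at a mean value property,
\begin{equation}
\eta(r)=\frac1{h(t)}\int_0^te^{(\gamma+\gamma')y}\,[1-\gamma'h(t-y)]\,\eta(r+y)\,dy .
\label{mean}
\end{equation}
The weight in the integral is the derivative of $-e^{(\gamma+\gamma')y}h(t-y)$, so its integral is $h(t)$. It is strictly positive: for $t>0$ because $\gamma'\le0$, and for $t<0$ because $|\gamma'|<\Gamma$. Thus \eqref{mean} is a true average.

The right side of \eqref{mean} at $r=0$ is a continuous function of $(u,t)\in\Omega\times J$, as integration by parts shows. By \eqref{mean} and invariance, the supremum of its modulus is $\eta^*$, and by compactness it is attained. Hence for some $u\in\Omega$ the function $\eta$ is almost everywhere equal to a constant of modulus $\eta^*$ on an interval. Let $I$ be a maximal such interval, and $|I|\le\infty$ its length.

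Whenever $r$ and $r+t$ lie in $I$, we have $|L_tu(r)|=\eta^*e^{\gamma'r}\Phi(t)$. So \eqref{limit} gives
\begin{equation}
\eta^*\Phi(t)\le1\qquad\text{for }|t|<|I| .
\label{inI}
\end{equation}
If $r$ is interior to $I$ and $t$ is a contact of $r$, then \eqref{mean} and the maximality of $I$ force $r+t\in I$. Thus $|t|<|I|$, and equality holds in \eqref{inI} at this $t$.

Now suppose $m_+\ne m_-$, and let $m_*=\max(m_+,m_-)$ be attained at $t_*$. If $I$ were bounded, points near its left end would have positive contacts and points near its right end negative ones. By \eqref{inI} these contacts would be local maxima of $\Phi$ of the same height $1/\eta^*$, which is impossible. So $I$ is unbounded, and \eqref{inI} yields $\eta^*\le1/m_*$.

Take any $u\in\Omega$. By \eqref{parts}, $L_tu(r)$ is an integral of $\eta$ against a positive kernel of mass $e^{\gamma'r}\Phi(t)$. Since $|\eta|\le1/m_*$, a contact is possible only if $t=t_*$ and $\eta$ is almost everywhere a constant $\pm1/m_*$ between $r$ and $r+t_*$. Every $r$ has a contact and these intervals overlap, so $u=\pm h_{\gamma'}/m_*$. The continuous function $v(s+1)-v(s)$ then has no zero for large $s$, so only one of the two signs occurs in $\Omega$. This is \eqref{vexp} with $\epsilon_N=\sigma K_N/m_*$, and \eqref{both} follows as in Sec.~\ref{S:rv}.

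\subsection{Peaks of equal height}

It remains to consider $m_+=m_-$, for any $\gamma'\le0$. Let $d(s)=e^{\gamma's}$ if $\gamma'<0$ and $d(s)=1/s$ if $\gamma'=0$. Define a parent by
\begin{equation}
v(s)=\int_1^s\chi(r)\,d(r)\,dr,
\end{equation}
where $\chi$ equals $+1$ and $-1$ alternately on consecutive intervals of length $t_+-t_-$. Then $v$ is controlled by $d$, and $|L_tv(s)|\le[\Phi(t)+o(1)]d(s)$ locally uniformly in $t$.

For every large $s$, $\chi$ is constant on $(s,s+t_+)$ or on $(s+t_-,s)$, so this bound is reached at $t_+$ or at $t_-$. By Sec.~\ref{S:tails}, $K(s)\sim m_+d(s)$, which has exponent $\gamma'$. At the switching points of $\chi$, however, $\Delta_N(h(t_+))$ and $\Delta_N(h(t_-))$ have opposite signs, and both have modulus asymptotic to $K_N$. As $P\psi\le0$ everywhere, \eqref{main} fails for every choice of $\epsilon_N$.

The findings of this section can be summarized as follows.

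\begin{theorem}\label{T3}
For each $\gamma>-1$ there is $\Gamma(\gamma)>\max(\gamma,0)$ with the following property. Let $-\Gamma(\gamma)<\gamma'\le0$ and $m_+\ne m_-$. If the Kolmogorov distance of an attracted parent is eventually positive and $K_{pN}/K_N\to p^{\gamma'}$ for all $p>0$, then the conclusions of Theorem~\ref{T2} hold with $\epsilon_N=\sigma K_N/\max(m_+,m_-)$ and a fixed sign $\sigma$.

Whenever $m_+=m_-$, this implication is false. In particular, in the marginal case $\gamma'=0$ it holds if and only if $\gamma\ne1$.
\end{theorem}

For example, in the Fisher-Tippett-Gumbel class, $\gamma=0$, the single relation $K_N\sim c/\ln N$ with $c>0$ implies
\begin{equation}
M_N(x)=e^{-e^{-x}}\pm\frac{c}{2m_+\ln N}\,x^2e^{-x-e^{-x}}+o\Big(\frac1{\ln N}\Big),\qquad m_+\approx0.240,
\end{equation}
uniformly in $x$ and with a fixed sign.

\section{Conclusion and outlook}
\label{S:end}

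For attracted parents with a continuous positive density in the upper tail, the approach along an eigendirection does not have to be assumed: it follows from the scaling of the amplitude $D_N$. The eigenfunctions are special solutions of the nonlinear equation \eqref{bellman}, which gives the leading correction on $x\ge0$ for every asymptotically nonincreasing amplitude.

The proofs use the RG standardization, in which $M_N$ is tangent to $M$ at the origin, and they use continuous $N$. We make no claim for other choices of the scale and shift. For the distance on the whole axis, the cases $\gamma\le-1$ and $\gamma'\le-\Gamma(\gamma)$ remain open, apart from the counterexamples with equal peaks. For strongly negative $\gamma'$ the weight in \eqref{mean} changes sign, and it would be interesting to know whether oscillating shapes can then hide behind a pure power law even when the peaks differ. Another natural question is whether the amplitude determines the shape for weakly correlated variables.

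\end{document}
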